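# The exact recovery threshold of convex robust network localization, under adversarial outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast distributed methods for range-based network localization, such as the Huber-based STRONG method of Soares and Gomes, convexify the cost one link at a time. They are known to reach a minimizer of the convex cost. We determine when that minimizer is the true network. Consider about $n$ random sensors in a square that is completely surrounded by anchors, and let an adversary inflate up to $k$ ranges at each node. We prove a phase transition at mean degree of order $k+\sqrt{(k+1)\log n}$. Above it, every minimizer places almost all sensors exactly. Below it, the adversary can make a minimizer misplace almost all of them. Thus, with perfect data, the threshold is $\sqrt{\log n}$: the relaxation succeeds far below the connectivity threshold, but no placement of anchors around the field makes it exact at bounded degree. At logarithmic degree, we also prove that the Huber relaxation withstands a constant fraction of arbitrary outliers at every node, with error linear in the noise level and the Huber radius.

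*Keywords:* network localization, robust estimation, Huber function, convex relaxation, exact recovery, random geometric graphs, tension percolation

## 1. Introduction

A localization method is useful only if the positions it returns are correct. Soares and Gomes [1] replace each term of a robust, nonconvex cost by its convex envelope and minimize the result with distributed algorithms. Their theorems concern optimization, while accuracy and robustness are supported by simulations. They note that accuracy degrades outside the convex hull of the anchors, and argue that an engineer can avoid this by enclosing the field with anchors.

We grant the engineer such an enclosure and ask when the relaxation is correct, and how many outliers it tolerates. The answer is governed by rare events. One long gap in the network destroys exactness throughout its interior, whereas shorter gaps do only local damage.

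### 1.1. Related work

Replacing range equations by disk constraints goes back to Doherty *et al.* [2]. Penalized versions include the second-order cone relaxation of Tseng [3], the quadratic relaxation of Soares *et al.* [4], and the Huber relaxation of [1] and of Yousefi *et al.* [5]. The closest analysis is Tseng's. He identifies the uniquely positioned sensors from an interior solution and shows that they lie in the convex hull of their neighbors. These results concern a given instance and do not say how many such sensors a large network has.

For the stronger semidefinite relaxation, So and Ye [6] characterize exactness. Shamsi *et al.* [7] and Javanmard and Montanari [8] give guarantees for random geometric graphs, and Arias-Castro and Vishwanath [9] study sequential lateration. These methods need few anchors. Their guarantees for random networks assume at least logarithmic degree and do not cover gross outliers.

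A disk constraint acts like a cable, which connects our problem to tension percolation. Connelly *et al.* [10] show that an infinite triangular lattice loses all tension under any positive rate of random edge deletion. Menshikov *et al.* [11] prove the analogue for a membrane with Poisson holes, and Early and Volkov [12] consider holes of decaying density. These works anticipate failure at bounded degree. They treat different, infinite models and do not give the threshold found here.

We borrow several tools. The certificate of exactness is Connelly's stress energy [13], with the classical stress of a power diagram [14]. Defects are merged in the manner of Aizenman and Lebowitz [15]. We use the Lipschitz percolation argument of Dirr *et al.* [16] and Haxell's theorem on independent transversals [17]. Peeling a point set with parabolas appears, for another purpose, in Calder and Smart [18].

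### 1.2. Contributions

1. We prove **exact recovery of almost all sensors** at mean degree of order $k+\sqrt{(k+1)\log n}$, simultaneously for all patterns of $k$ overestimated ranges per node (Theorem 3).
2. We prove a **matching failure theorem** for every $k\ge0$. It applies to all the relaxations in [1–5] (Theorem 4).
3. We give a **position error bound for the Huber relaxation** under noise and a constant fraction of arbitrary outliers per node (Theorem 6).

## 2. Discrepancy measure

The nodes of the network are sensors and anchors, with true positions $x_i^\star\in\mathbb R^2$. In any configuration $x$, an anchor is fixed at $x_i=x_i^\star$. Each link $i\sim j$ in the finite set $\mathcal E$ carries a range $d_{ij}\ge0$.

Let $h_\delta(t)$ be the Huber function, equal to $t^2$ for $|t|\le\delta$ and to $2\delta|t|-\delta^2$ otherwise. Write $(t)_+=\max\{t,0\}$. Up to a constant factor, the convex underestimator of [1] with a common Huber radius is
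$$
f(x)=\sum_{i\sim j}\phi_\delta\big(\|x_i-x_j\|-d_{ij}\big),\qquad \phi_\delta(t)=\frac{h_\delta((t)_+)}{2\delta}.
$$
We include the limit $\phi_0(t)=(t)_+$. Each $\phi_\delta$ is nondecreasing and 1-Lipschitz, and
$$
(t)_+-\delta/2\le\phi_\delta(t)\le(t)_+. \tag{1}
$$

The outliers form a set $B\subset\mathcal E$, and the other links are *clean*. We call $B$ *$k$-sparse* if every node meets at most $k$ of its links.

## 3. Minimizers of the convex underestimator

We first consider *overestimated ranges*, the type of outlier produced by non-line-of-sight propagation:
$$
d_{ij}=\|x_i^\star-x_j^\star\|\ \text{ on clean links},\qquad d_{ij}>\|x_i^\star-x_j^\star\|\ \text{ on } B. \tag{2}
$$
Then $f(x^\star)=0$, so the set of minimizers is
$$
\mathcal X=\{x:\|x_i-x_j\|\le d_{ij}\text{ for all } i\sim j\}.
$$
No other link-by-link convexification has a smaller solution set, because a nonnegative convex function that vanishes on a circle vanishes on its disk.

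A node is *pinned* if $x_i=x_i^\star$ for all $x\in\mathcal X$. Anchors are always pinned. The second claim below is essentially due to Tseng [3].

**Proposition 1 (Pinned nodes).** *Under (2):*

1. *The set $P(B)$ of pinned nodes does not depend on the sizes of the outliers, and it can only shrink when $B$ grows.*
2. *A pinned sensor lies in the convex hull of the pinned nodes joined to it by clean links.*
3. *Some minimizer misplaces every sensor that is not pinned.*

*Proof.* Since $\mathcal X$ is convex, being pinned is decided in any neighborhood of $x^\star$. The constraints of $B$ are inactive near $x^\star$, which gives the first claim.

Call a link *taut* if its constraint is an equality throughout $\mathcal X$. A taut link is clean. By strict convexity of the disk, its vector $x_i-x_j$ is constant on $\mathcal X$. Hence the taut neighbors of a pinned sensor $i$ are pinned. By averaging, choose $\bar x\in\mathcal X$ that satisfies all non-taut constraints strictly. If $x_i^\star$ were outside the convex hull of its taut neighbors $j$, some unit vector $w$ would satisfy $\langle w,x_j^\star-x_i^\star\rangle>0$ for all of them. Moving $\bar x_i$ slightly along $w$ would stay in $\mathcal X$, a contradiction.

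Finally, for an unpinned sensor the equation $x_i=x_i^\star$ defines a proper affine subspace of the affine hull of $\mathcal X$. Finitely many such subspaces cannot cover $\mathcal X$. ∎

## 4. Recovery analysis

**Assumption 2.** *The nodes form a Poisson process of intensity $\lambda\ge1$ in the plane. Those in $\Omega=[0,L]^2$ are sensors and the others are anchors. Two nodes, not both anchors, are linked when their distance is at most 1.*

The expected number of sensors is $n=\lambda L^2$, and their mean degree is $\pi\lambda$. Only anchors within distance 1 of $\Omega$ have links.

We write w.h.p. for "with probability tending to one as $L\to\infty$", where $\lambda$ and the integer $k\ge0$ may vary with $L$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. In hypotheses, $c$ is sufficiently small and $C$ is sufficiently large.

### 4.1. Overestimated ranges

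Define
$$
\lambda_\star=k+\sqrt{(k+1)\log n}.
$$

**Theorem 3 (Recovery).** *Let Assumption 2 and (2) hold, with $\lambda\ge C\lambda_\star$. W.h.p. there is a set of at most $ne^{-c\lambda}$ sensors such that all other sensors are pinned, for every $k$-sparse $B$.*

**Theorem 4 (Failure).** *Let Assumption 2 and (2) hold, with $\lambda\le c\lambda_\star$. W.h.p. there is a $k$-sparse $B$ for which only $o(n)$ sensors are pinned, all within distance $C\log n$ of the boundary of $\Omega$.*

For $k=0$ there is no adversary and every range is correct, yet the relaxation needs mean degree of order $\sqrt{\log n}$. For $k\le\log n$, the proof of Theorem 4 uses nothing about the anchors except that they lie outside $\Omega$. Adding anchors around the field therefore cannot help.

The theorems also give the breakdown point for exact recovery. For $C\sqrt{\log n}\le\lambda\le\log n$, the tolerable fraction of overestimated ranges per node is of order $\lambda/\log n$.

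The intuition is as follows. A hole of radius $R$ in a taut net must be ringed by a nearly circular chain of cables. Each successive node of the chain must lie in a sliver of area about $1/R$. The chain survives $k$ outliers per node when such slivers hold more than about $k+1$ nodes, so the critical radius is of order $\lambda/(k+1)$. An empty strip of that length has probability $\exp(-\Theta(\lambda^2/(k+1)))$. It occurs somewhere when this exponent is below order $\log n$.

The same mechanism acts at higher densities if an obstacle, such as a wall, supplies the gap.

**Proposition 5 (One wall suffices).** *Let Assumption 2 and (2) hold, and let $\ell\ge C(\lambda+\log n)$. W.h.p. the following is true for every $B$. Suppose that an axis-parallel segment of length $2\ell$, centered at a point of $\mathbb Z^2\cap\Omega$ at distance at least $10\ell$ from the boundary, meets no clean link between pinned nodes. Then no sensor farther than $10\ell+1$ from the boundary is pinned.*

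Theorem 3 is proved in Appendix A. Theorem 4 and Proposition 5 are proved in Appendix B.

### 4.2. Noise and arbitrary outliers

We now drop (2). Ranges on $B$ are arbitrary, and the noise on the other links is measured by
$$
\sigma=\frac1{|\mathcal E|}\sum_{i\sim j\,\notin B}\big|d_{ij}-\|x_i^\star-x_j^\star\|\big|.
$$
No noise distribution is assumed.

**Theorem 6 (Robust accuracy).** *Let Assumption 2 hold, with $\lambda\ge C(k+\log n)$. W.h.p., for every $k$-sparse $B$, all ranges and all $\delta\ge0$, every minimizer $\hat x$ of $f$ satisfies*
$$
\frac1n\sum_i\|\hat x_i-x_i^\star\|\le CL(\sigma+\delta).
$$
*In particular, $\hat x=x^\star$ when $\sigma=\delta=0$.*

The proof is in Appendix C. The bound does not depend on the sizes of the outliers. When $k$ is a fixed fraction of $\lambda$, Theorem 4 shows that logarithmic degree is necessary.

The factor $L$ is also necessary. Shift each sensor horizontally by $\tau$ times its distance to the boundary, and report the ranges of the shifted network. Then $\sigma\le\tau$, the shifted network has zero cost, and its mean error is of order $L\tau$.

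## 5. Discussion and conclusions

We determined, up to absolute constants, the density at which link-by-link convexification recovers a random planar network, for any number of overestimated ranges per node. We also showed that the Huber relaxation tolerates a constant fraction of arbitrary outliers at logarithmic degree. All statements concern minimizers, so they apply to any solver that converges to them.

Our constants are far from optimal. Theorem 4 concerns exactness and gives no lower bound on the size of the errors, which may be small. We have not determined whether underestimated ranges raise the threshold when $k=o(\log n)$. The sharp constant and the threshold in three dimensions also remain open.

## Appendix A. Proof of Theorem 3

### A.1. Definitions

Throughout the appendices we identify nodes with their true positions. Set $\varepsilon=1/100$ and $K=k+1$. A set is *rich* if it contains at least $3K$ nodes, and *poor* otherwise. By Chernoff's bound, a set with mean count $\mu\ge6K$ is poor with probability at most $e^{-\mu/8}$.

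Partition the plane into square *cells* of side $\varepsilon$. A cell is *near* if its distance to $\Omega$ is at most 1.

A *lattice disk* is a closed disk with center $o\in\mathbb Z^2$ and integer radius $R\ge100$. Its *collar* is $\{R<\|z-o\|\le R+1\}$. Put
$$
N=\lceil2\pi R/\varepsilon\rceil,\qquad H=\lceil\sqrt R\,\rceil,\qquad \gamma=\varepsilon^2/R,\qquad \eta=\varepsilon/H.
$$
Divide the plane into $N$ equal sectors around $o$, indexed cyclically. Their angle $\theta_0$ lies in $[\varepsilon/(2R),\varepsilon/R]$. A *fence* for the disk consists of two rings of rich tiles.

- The *inner tile* of sector $j$ is its part with $a-m_j\gamma<\|z-o\|\le a-(m_j-1)\gamma$. Here $R+H\gamma\le a\le R+\varepsilon$, and the integers $m_j\in[1,H]$ satisfy $|m_j-m_{j+1}|\le1$.
- The *outer tile* of sector $j$ is its part with $b<\|z-o\|\le b+\eta$. Here $R+2\varepsilon\le b\le R+3\varepsilon-\eta$.

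The numbers $a$ and $b$ are common to all sectors. The existence of a fence depends only on the nodes in the collar.

We use Haxell's theorem [17] in this form. Given finitely many disjoint nonempty vertex sets, each of size at least $2k$, in a graph of maximum degree at most $k$, one can choose a vertex from each set so that no two chosen vertices are adjacent.

### A.2. Auxiliary lemmas

**Lemma 7 (Fences exist).** *There is $c_1>0$ such that a lattice disk of radius $R\le c_1\lambda/K$ has no fence with probability at most $e^{-c\lambda}$.*

*Proof.* Each possible inner tile has mean count at least $\mu=\lambda\varepsilon^3/(2R)$. By taking $c_1$ small we make $\mu/K$ as large as we wish. Put $p=e^{-\mu/8}$.

Fix $a$ and index the possible inner tiles by $(j,m)$, $1\le m\le H$. Consider paths that start at level $m=0$. A step $(j,m)\to(j\pm1,m-1)$ is always allowed. A step $(j,m)\to(j,m+1)$ is allowed when $(j,m+1)$ is a poor tile.

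Suppose that no path reaches level $H$, and let $m_j-1$ be the highest level reached in sector $j$. Then $(j,m_j)$ is rich and $m_{j\pm1}\ge m_j-1$, so we have an inner ring.

Otherwise some self-avoiding path has $U\ge H$ upward steps and $U-H$ other steps. It enters $U$ distinct poor tiles. This has probability at most
$$
N\sum_{U\ge H}(9p)^U\le e^{-\mu H/16},
$$
because $N^{1/H}$ is bounded and $\mu$ is large. There are at least $R/H$ choices of $a$ that use disjoint annuli. All of them fail with probability at most $e^{-\mu R/16}=e^{-\lambda\varepsilon^3/32}$.

An outer tile has mean count at least $\mu'=\lambda\varepsilon^2/(2H)\ge\mu H$. A given $b$ therefore fails with probability at most $Ne^{-\mu'/8}\le e^{-\mu'/16}$. There are $H$ disjoint choices, and all fail with probability at most $e^{-\lambda\varepsilon^2/32}$. ∎

**Lemma 8 (Fences confine the damage).** *Consider finitely many lattice disks at mutual distances greater than 1, each with a fence, whose union contains every poor near cell. A sensor whose cell is at distance greater than 1 from all the disks is pinned, for every $k$-sparse $B$.*

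*Proof.* Fix such a sensor $i_0$ and a $k$-sparse $B$.

*Step 1: choice of sites.* Discard every cell that meets one of the enlarged disks $\{\|z-o\|\le b+\eta\}$. The remaining near cells and the fence tiles are disjoint and rich. Delete the at most $k$ neighbors of $i_0$ in $B$. By Haxell's theorem we can choose one node from each of these sets, with $i_0$ chosen from its own cell, so that no link of $B$ joins two chosen nodes.

Add the centers of the remaining cells that are not near, and regard them as anchors without links. Call all these points *sites*. For a site $p$ and $q\in\mathbb R^2$, define
$$
\pi_p(q)=\|q-p\|^2+w_p.
$$
Here $w_p=a^2-\|p-o\|^2\ge0$ if $p$ comes from an inner tile, and $w_p=0$ otherwise. Say that $p$ *wins at* $q$ if it minimizes $\pi_p(q)$ among all sites.

*Step 2: if $q$ is not the center of one of the disks, any two winners at $q$ are within distance 1.*

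Suppose first that $\|q-o\|\ge b$ for every disk. Then some site of weight zero is within $5\varepsilon$ of $q$. It is the site of the cell of $q$ or, if that cell was discarded, an outer site. All winners are therefore within $5\varepsilon$ of $q$.

Otherwise, translate so that $o=0$ and write $q=se$, with $\|e\|=1$ and $0<s<b$. Let $y$ and $z$ be the inner and outer sites in the sector of $e$. Their norms are at most $2R$, so
$$
\langle e,y\rangle\ge\|y\|-\gamma,\qquad\langle e,z\rangle\ge\|z\|-\gamma.
$$
Let $p$ be a winner, at angle $\theta\in[0,\pi]$ from $e$. Since $1-\cos\theta\ge\theta^2/5$, we have $\langle e,p\rangle\le\|p\|-R\theta^2/5$.

If $p$ is an inner site of this disk, then $\pi_p(q)=s^2-2s\langle e,p\rangle+a^2$. Hence $\langle e,p\rangle\ge\langle e,y\rangle$. The condition $|m_j-m_{j+1}|\le1$ gives $\|p\|\le\|y\|+(\theta/\theta_0+2)\gamma$. With $\xi=R\theta/\varepsilon$, these inequalities yield $\xi^2/5\le2\xi+3$. Thus $R\theta\le12\varepsilon$. Also $|\|p\|-b|\le3\varepsilon$.

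If $p$ is any other site, then $\|p\|\ge b$, and
$$
\pi_p(q)\ge(b-s)^2+(\|p\|-b)^2+2sR\theta^2/5. \tag{A.1}
$$
On the other hand,
$$
\pi_y(q)\le(a-s)^2+2s(H+1)\gamma\le(a-s)^2+4(H+1)\varepsilon^2.
$$
Since $p$ wins, $(b-a)(a+b-2s)\le4(H+1)\varepsilon^2$. As $\varepsilon\le b-a\le3\varepsilon$, we get $b-s\le3H\varepsilon$, and so $s\ge R/2$. It follows that
$$
\pi_z(q)\le(b+\eta-s)^2+2s\gamma\le(b-s)^2+11\varepsilon^2.
$$
Comparing with (A.1) gives $\|p\|-b\le4\varepsilon$ and $R\theta\le8\varepsilon$.

In both cases $\|p-be\|\le28\varepsilon$, which proves Step 2.

*Step 3: a positive equilibrium stress.* Let $V_p$ be the set where $p$ wins. These sets are bounded convex polygons, possibly degenerate, and they form a locally finite tiling. Call $p$ *active* if $V_p$ has interior points. The site $i_0$ is active, since it is the only winner at its own position.

Call two active sites $p,p'$ *adjacent* if $V_p\cap V_{p'}$ has positive length. Let $\omega_{pp'}>0$ be that length divided by $\|p-p'\|$. By Step 2, adjacent sites are within distance 1. If one of them is a sensor, they are therefore joined by a clean link.

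The common side has outward normal direction $p'-p$. The unit outward normals of a polygon, weighted by side length, sum to zero. Hence
$$
\sum_{p'}\omega_{pp'}(p'-p)=0\quad\text{for every active }p.
$$
Take $x\in\mathcal X$ and put $v=x-x^\star$, which vanishes on anchors. Summing over adjacent pairs, with only finitely many nonzero terms, gives
$$
0\ge\sum\omega_{pp'}\big(\|p-p'+v_p-v_{p'}\|^2-\|p-p'\|^2\big)=\sum\omega_{pp'}\|v_p-v_{p'}\|^2.
$$
The adjacency graph of the tiling is connected and contains anchors. So $v$ vanishes at every active site, including $i_0$. ∎

### A.3. Theorem

*Proof of Theorem 3.* Put $R_{\max}=c_1\lambda/K$, which is at least 100 by hypothesis. A *defect* is a poor cell, or the collar of a lattice disk of radius at most $R_{\max}$ that has no fence. Each candidate is a defect with probability at most $e^{-c\lambda}$, and disjoint candidates are independent.

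Call a lattice disk of radius $R\le3R_{\max}$ *heavy* if it contains $\lceil R/102\rceil$ disjoint defects. It contains at most $CR^3\le C\lambda^3$ candidates. Since $\lambda\to\infty$,
$$
\mathbb P(\text{heavy})\le(C\lambda^3e^{-c\lambda})^{\lceil R/102\rceil}\le e^{-c\lambda R}. \tag{A.2}
$$
At most $CL^2R^2$ lattice disks of radius $R$ contain a near cell. The probability that one of radius above $R_{\max}$ is heavy is thus at most $CL^2e^{-c\lambda^2/K}$. This tends to zero, because $L^2\le n$ and $\lambda^2\ge CK\log n$. Assume that no such disk is heavy.

Start with one lattice disk of radius 100 containing each poor near cell, and call that cell its *witness*. Apply the following rules while all radii are at most $R_{\max}$.

1. If two disks, of radii $R_1$ and $R_2$, are at distance at most 1, replace them by a lattice disk of radius $R_1+R_2+2$ containing both. It inherits their witnesses.
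2. If rule 1 does not apply and some disk has no fence, add its collar to its witnesses and increase its radius by 1.

A new collar is disjoint from all current disks, so all witnesses are disjoint. By induction, a disk of radius $R$ has at least $(R+2)/102$ witnesses. Every disk created has radius at most $3R_{\max}$, so it is heavy, and it contains a near cell. Hence no radius ever exceeds $R_{\max}$. The process therefore stops at a family that satisfies the hypotheses of Lemma 8.

Let the exceptional sensors be those whose cell is within distance 1 of a heavy disk. By (A.2), a given cell has this property with probability at most $\sum_R CR^2e^{-c\lambda R}\le e^{-c\lambda}$. The count of a cell has second moment at most $C\lambda^2$. By Cauchy–Schwarz, the expected number of exceptional sensors is at most $Cne^{-c\lambda}$. Markov's inequality finishes the proof, with a smaller $c$. ∎

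## Appendix B. Proofs of Theorem 4 and Proposition 5

### B.1. Definitions

Draw links as closed straight segments. A segment $I$ is a *cut* for $B$ if it meets no clean link with both ends in $P(B)$. By Proposition 1, a cut remains a cut when $B$ grows.

Let $I$ be axis-parallel, with midpoint $o$ and half-length $\ell$. Call $I$ *interior* if $o+[-10\ell,10\ell]^2\subset\Omega$. In coordinates $z=(z_1,z_2)$ for which $I=[-\ell,\ell]\times\{0\}$, put
$$
T(I)=[-2,2]\times[-3\ell,3\ell].
$$
Links have length at most 1. For $\ell\ge2$ this gives the following fact.

> **(F)** If $T(I)$ contains no pinned node, then every segment perpendicular to $I$, with half-length at most $2\ell$ and midpoint within distance 1 of $o$, is a cut.

### B.2. Auxiliary lemma

**Lemma 9 (Erosion).** *There is an absolute constant $C_0\ge200$ with the following property. Let $I$ be interior and let $\kappa\ge0$ be an integer, with $\ell\ge C_0$ and $(\kappa+1)\ell\ge C_0\lambda$. There is an event $G(I,\kappa)$ such that:*

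1. *It has probability at least $1-e^{-\ell}$, depends only on the nodes in $o+[-10\ell,10\ell]^2$, and is preserved when nodes are deleted.*
2. *On this event, whenever $I$ is a cut for $B$, there is a $\kappa$-sparse $B'$ such that $T(I)$ contains no node of $P(B\cup B')$.*

*Proof.* We clear the upper half $T^+$ of $T(I)$ by corrupting clean links between pinned nodes of $Q=[-\ell,\ell]\times[0,10\ell]$. The lower half is treated afterwards by reflection. Since $I$ is a cut, the two sets of links have no common endpoint.

Let $P$ be the current set of pinned nodes in $Q$. Everything below takes place while $P$ meets $T^+$. For $|t|\le\ell/4$, define
$$
\Phi_t(z)=\frac{\ell z_2}{48}+(z_1-t)^2,\qquad m(t)=\min_{z\in P}\Phi_t(z).
$$
Then $0\le m(t)\le\ell^2/16+(\ell/4+2)^2\le\ell^2/7$. Call $\Phi_t(y)-m(t)$ the *excess* of $y\in P$ at $t$. It cannot increase as further links are corrupted. With $\Delta=z_1-y_1$, we have the identity
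$$
\Phi_t(z)-\Phi_t(y)=\langle\nabla\Phi_s(y),z-y\rangle+\Delta^2-2(t-s)\Delta. \tag{B.1}
$$

If $z\in P$ and $\Phi_t(z)\le\ell^2/6$, then $|z_1|\le0.66\ell$ and $z_2\le8\ell$. Its clean links to pinned nodes cannot cross $I$, so they stay in $Q$. By Proposition 1,
$$
\text{such a node } z \text{ lies in the convex hull of its clean neighbors in } P. \tag{B.2}
$$

*Step 1: a node has small excess only for nearby parameters.* Let $w\in\{2,20\}$ and $0\le A<w^2-1$. We claim that if $y\in P$ has excess at most $A$ at both $t$ and $t'$, then $|t-t'|<2w$.

Suppose not. Put $s=(t+t')/2$ and $\Lambda(z)=\langle\nabla\Phi_s(y),z-y\rangle$. Applying (B.1) at $t$ and $t'$ gives, for all $z\in P$,
$$
\Lambda(z)\ge2w|\Delta|-\Delta^2-A=w^2-A-(w-|\Delta|)^2.
$$
This is positive when $w-1\le|\Delta|\le w$.

Among the nodes of $P$ with $|\Delta|\le w$, let $z$ minimize $(\Lambda(z),z_1)$ lexicographically. It is an extreme point of that set. Since $\Lambda(z)\le\Lambda(y)=0$, it has $|\Delta|<w-1$, so the set contains all its neighbors in $P$. Moreover, by (B.1) and the convexity of $t\mapsto\Phi_t(y)$,
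$$
\Phi_s(z)\le\Phi_s(y)+w^2\le\ell^2/7+2w^2\le\ell^2/6.
$$
This contradicts (B.2).

*Step 2: the adversary.* For a minimizer $x\in P$ of $\Phi_t$, define the window
$$
W(t,x)=\{z\in Q:|z_1-x_1|\le2,\ |\Phi_t(z)-m(t)|\le10\}.
$$
A *move* at $(t,x)$ is allowed if this window contains at most $\kappa$ nodes, pinned or not. The move corrupts all clean links from $x$ to nodes of $P$ with excess at most 1 at $t$.

After the move, $x$ is not pinned. Otherwise (B.2) would give a remaining clean neighbor $y\in P$ with $\langle\nabla\Phi_t(x),y-x\rangle\le0$. By (B.1), $y$ had excess at most 1, so its link to $x$ was corrupted, a contradiction.

Make moves until $T^+$ is cleared or no move is allowed. The process is finite because each move unpins a node.

The corrupted links form a $\kappa$-sparse set. To see this, fix a node $y$, and let $(t,x)$ be the last move that corrupts a link at $y$. Consider any link $y\sim z$ corrupted by a move with parameter $t'$. Just before the move $(t,x)$, the node $y$ is pinned and has excess at most 1 at both $t$ and $t'$. Step 1 gives $|t-t'|<4$. Since $|\Phi_{t'}(z)-\Phi_{t'}(y)|\le1$ and $|z_1-y_1|\le1$, identity (B.1) gives $|\Phi_t(z)-\Phi_t(y)|\le9$. Hence $z\in W(t,x)$, and there are at most $\kappa$ such nodes $z$.

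*Step 3: being stuck forces a crowded set.* Suppose that no move is allowed while $P$ still meets $T^+$. Put $t_j=40j$ for $0\le j\le\lfloor\ell/160\rfloor$. Choose a minimizer $x^j\in P$ of $\Phi_{t_j}$, and let $u_j$ be its first coordinate. Comparing the minimizers at $t_j$ and $t_{j+1}$ gives
$$
0\le\Phi_{t_j}(x^{j+1})-m(t_j)\le80(u_{j+1}-u_j), \tag{B.3}
$$
$$
-80u_{j+1}\le m(t_{j+1})-m(t_j)-(t_{j+1}^2-t_j^2)\le-80u_j. \tag{B.4}
$$
By (B.3) and Step 1 with $w=20$ and $A=320$, we have $u_{j+1}-u_j>4$. So the windows $W(t_j,x^j)$ are disjoint. Each contains at least $\kappa+1$ nodes, and together they contain at least $M=(\kappa+1)\ell/160$ nodes.

Put $U_j=\lfloor u_j\rfloor$ and $Y_j=\lfloor m(t_j)\rfloor$. The windows lie in
$$
\bigcup_j\{z\in Q:|z_1-U_j|\le3,\ |\Phi_{t_j}(z)-Y_j|\le11\}. \tag{B.5}
$$
There are at most $\ell/80$ pieces, each of area at most $6\cdot22\cdot48/\ell$. So (B.5) has area at most 80.

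*Step 4: counting.* The sequence $(U_j)$ is increasing, so it has at most $2^{2\ell+1}$ possible values. Its gaps $g_j=U_{j+1}-U_j$ are at least 4 and sum to at most $2\ell$. There are at most $\ell^2$ values of $Y_0$. Given $(U_j)$ and $Y_j$, inequality (B.4) leaves at most $80g_j+83\le e^{2g_j}$ values of $Y_{j+1}$. The set (B.5) therefore belongs to a deterministic family of at most $e^{6\ell}$ sets.

Let $G(I,\kappa)$ be the event that each set in this family, and each of their reflections in $I$, contains fewer than $M$ nodes. On this event the adversary is never stuck. By the Poisson tail bound, its complement has probability at most
$$
2e^{6\ell}\Big(\frac{80e\lambda}{M}\Big)^M\le2e^{6\ell}\Big(\frac{12800e}{C_0}\Big)^{\ell/160}\le e^{-\ell}
$$
when $C_0$ is large. The other stated properties of the event follow from its definition. ∎

### B.3. Theorems

*Proof of Proposition 5.* Let $\ell\ge C_0(\lambda+\log n)$. There are at most $2(L+1)^2$ interior segments of half-length $\ell$ with midpoint in $\mathbb Z^2$. W.h.p. $G(I,0)$ holds for all of them.

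If one of them is a cut, Lemma 9 with $\kappa=0$ shows that $T(I)$ contains no pinned node. By (F), each admissible midpoint adjacent to its midpoint is also the midpoint of a cut of half-length $\ell$. The admissible midpoints form a connected square in $\mathbb Z^2$, so this spreads to all of them. The corresponding sets $T(I)$ cover every point of $\Omega$ farther than $10\ell+1$ from the boundary. ∎

*Proof of Theorem 4.* Suppose first that $k>\log n$. Then $\lambda\le3ck$, so a given node has more than $k$ links with probability at most $(e\pi\lambda/k)^k\le n^{-2}$. W.h.p. $B=\mathcal E$ is $k$-sparse, and it leaves no sensor pinned.

Now let $k\le\log n$ and $K=k+1$. Then $\lambda\le2c\sqrt{K\log n}\le\log n$. Define
$$
\ell_j=2^jC_0(1+2\lambda/K),\qquad\kappa_j=\lfloor k/2^{j+1}\rfloor\qquad(j\ge0).
$$
Since $\kappa_j+1\ge K/2^{j+1}$, we have $(\kappa_j+1)\ell_j\ge C_0\lambda$. Also $\sum_j\kappa_j\le k$. Let $J$ be the first index with $\ell_J\ge2C_0\log n$. Then $\ell_J\le4C_0\log n$.

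Consider $o\in\mathbb Z^2$ with $o+[-10\ell_J,10\ell_J]^2\subset\Omega$. Let $I_j$ be the segment with midpoint $o$ and half-length $\ell_j$, horizontal for even $j$ and vertical for odd $j$. Call $o$ a *seed* if both of the following hold:

- the rectangle $o+[-\ell_0-1,\ell_0+1]\times[-1,1]$ contains no node;
- $G(I_j,\kappa_j)$ holds for all $j<J$.

The rectangle is empty with probability $e^{-4\lambda(\ell_0+1)}$. This is at least $n^{-1/2}$ when $c$ is small. Conditioning on this event amounts to deleting the nodes in the rectangle. So the second condition then has probability at least $1-\sum_je^{-\ell_j}\ge1/2$.

Being a seed depends only on the nodes in $o+[-10\ell_J,10\ell_J]^2$. As $L^2\ge n/\log n$, the field contains at least $n/(C\log^3n)$ disjoint squares of this form. Hence a seed exists w.h.p.

At a seed, no link meets $I_0$, so $I_0$ is a cut for $B=\varnothing$. If $I_j$ is a cut and $j<J$, then Lemma 9 and (F) make $I_{j+1}$ a cut after adding a $\kappa_j$-sparse set. Thus $I_J$ is a cut for a $k$-sparse $B$.

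Since $\ell_J\ge C_0(\lambda+\log n)$, Proposition 5 confines the pinned sensors to a boundary strip of width $O(\log n)$. W.h.p. this strip contains $O(\lambda L\log n)=o(n)$ sensors. ∎

## Appendix C. Proof of Theorem 6

### C.1. Definitions

For a displacement $v$ that vanishes on anchors, and distinct nodes $i,j$, put
$$
s_{ij}=\frac{\langle v_i-v_j,\,x_i^\star-x_j^\star\rangle}{\|x_i^\star-x_j^\star\|},\qquad S=\sum_{i\sim j}(s_{ij})_+.
$$
Take a triangular lattice of spacing $1/10$. Around each lattice point place a disk of small absolute radius $r_0\le1/1000$.

Since $\lambda\ge C\log n$, the following holds w.h.p. within distance 10 of $\Omega$: each small disk contains at least $c\lambda$ nodes, and each unit square contains at most $C\lambda$ nodes. We work on this event, on which $|\mathcal E|\le C\lambda n$.

### C.2. Auxiliary lemma

**Lemma 10 (Stretching controls all motion).** *For every such $v$ and every $k$-sparse $B$,*
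$$
\sum_{i\sim j\in B}|s_{ij}|\le\frac{Ck}{\lambda}S,\qquad\sum_i\|v_i\|\le\frac{CL}{\lambda}S.
$$

*Proof.* Choose a node uniformly and independently from each small disk within distance 10 of $\Omega$. Elsewhere use the lattice point itself, with $v=0$. These points form a slightly perturbed triangular lattice. Let $g$ be the piecewise affine interpolant of $v$ on it, and let $D$ be the symmetric part of $\nabla g$. The field $g$ vanishes at distance greater than 1 from $\Omega$. Expectations below refer only to this auxiliary choice.

On a triangle, a side $e$ with length $|e|$ and unit direction $u_e$ satisfies $s_e=|e|\,u_e^\top Du_e$. The three matrices $u_eu_e^\top$ form a basis of the symmetric matrices. For an equilateral triangle, the identity matrix has all coefficients equal to $2/3$ in this basis. For small $r_0$, the basis stays well conditioned and the coefficients stay in $[1/2,1]$.

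The identity $\int\operatorname{tr}D=\int\operatorname{div}g=0$ therefore reads $\sum_e\beta_es_e=0$, with all $\beta_e\in[c,C]$. Consequently
$$
\int\|D\|\le C\sum_e|s_e|\le C\sum_e(s_e)_+.
$$
Every side with $s_e\ne0$ is a link, and a given link is a side with probability at most $C/\lambda^2$. Hence
$$
\mathbb E\int\|D\|\le CS/\lambda^2. \tag{C.1}
$$

Let $i$ be a node within distance 1 of $\Omega$. Let $q_i$ be the integral of $\|D\|$ over the disk of radius 3 around it. The jump of $\nabla g$ across a side annihilates the direction of that side. In the plane, this bounds the skew part of the jump by its symmetric part. Chaining over boundedly many triangles, we find an affine field $\rho_i$ with skew gradient such that $\|g-\rho_i\|\le Cq_i$ within distance 2 of $x_i^\star$.

Fix three lattice points within $1/10$ of the vertices of an equilateral triangle with center $x_i^\star$ and circumradius $1/2$. Let $j_1,j_2,j_3$ be the nodes chosen at these points, and put
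$$
b_i=q_i+\sum_{m=1}^3(s_{ij_m})_+.
$$
For any vector $w$, one of the three unit vectors from $x_{j_m}^\star$ toward $x_i^\star$ has inner product at least $\|w\|/4$ with $w$. Apply this to $w=v_i-\rho_i(x_i^\star)$. Subtracting $\rho_i$ from $v$ changes no $s_{ij}$, and $v_{j_m}=g(x_{j_m}^\star)$. We obtain
$$
\|v_i-\rho_i(x_i^\star)\|\le Cb_i,\qquad\|v_i-g(x_i^\star)\|\le Cb_i.
$$
For any link $i\sim j$, it follows that
$$
|s_{ij}|\le\|v_i-\rho_i(x_i^\star)\|+\|v_j-\rho_i(x_j^\star)\|\le C(b_i+b_j). \tag{C.2}
$$

Each pair $(i,j_m)$ is a link or consists of two anchors, in which case $s_{ij_m}=0$. A given node is chosen with probability at most $C/\lambda$. Also $\sum_iq_i\le C\lambda\int\|D\|$. With (C.1), these facts give
$$
\mathbb E\sum_ib_i\le CS/\lambda. \tag{C.3}
$$
Summing (C.2) over $B$ and taking expectations proves the first inequality.

Each triangle contains at most $C\lambda$ nodes, and the maximum of $\|g\|$ on it is at most $C$ times its integral there. Thus $\sum_i\|g(x_i^\star)\|\le C\lambda\int\|g\|$. Integrating $\partial_1g_1=D_{11}$ horizontally and $\partial_2g_2=D_{22}$ vertically gives $\int\|g\|\le CL\int\|D\|$. Therefore
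$$
\sum_i\|v_i\|\le C\sum_ib_i+C\lambda L\int\|D\|.
$$
Taking expectations and using (C.1) and (C.3) proves the second inequality. ∎

### C.3. Theorem

*Proof of Theorem 6.* Put $v=\hat x-x^\star$. By convexity of the norm,
$$
\|\hat x_i-\hat x_j\|\ge\|x_i^\star-x_j^\star\|+s_{ij}.
$$
By (1), a clean link with range error $\nu_{ij}$ contributes at least $(s_{ij})_+-|\nu_{ij}|-\delta/2$ to $f(\hat x)-f(x^\star)$. Since $\phi_\delta$ is nondecreasing and 1-Lipschitz, a link of $B$ contributes at least $-|s_{ij}|\ge(s_{ij})_+-2|s_{ij}|$.

Using Lemma 10 and $\lambda\ge Ck$, we get
$$
0\ge f(\hat x)-f(x^\star)\ge S-2\sum_{i\sim j\in B}|s_{ij}|-|\mathcal E|(\sigma+\delta)\ge\frac S2-|\mathcal E|(\sigma+\delta).
$$
Hence $S\le C\lambda n(\sigma+\delta)$. The second inequality of Lemma 10 now gives $\sum_i\|v_i\|\le CLn(\sigma+\delta)$. ∎
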